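# The Multiple-partners Assignment Game with Heterogeneous Sales and Multi-unit Demands: Existence of Competitive Equilibria by Induction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jaume, Massó and Neme proved that a competitive equilibrium exists in every market where sellers hold indivisible units of several goods, buyers have integer capacities, and per-unit valuations are constant. Their proof rests on total unimodularity, strong duality and complementary slackness. We prove the same theorem by a short induction that invokes no outside result. One unit of a buyer's capacity is replaced, for each good in turn, by a buyer who values only that good. The coordinatewise maximum of equilibrium price vectors of these simpler markets is an equilibrium price vector of the original one. The two elementary lemmas behind this step also yield (i) the Cartesian product structure of the set of equilibria; (ii) its description by the dual linear program; and (iii) the lattice structure of restricted equilibrium prices and of buyers' utilities.

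*Journal of Economic Literature* Classification Numbers: C78; D50.

*Keywords:* Assignment Game; Indivisible Goods; Competitive Equilibrium; Lattice; Induction.

## 1 Introduction

We consider the two-sided markets of Jaume, Massó and Neme (2012), henceforth JMN. A seller may hold many units of many goods and has a reservation price for each good. A buyer has a constant per-unit valuation of each good and a limit on his total purchases. Each good has one price, whoever sells it. The main theorem of JMN, their Theorem 1, says that some price vector makes the plans of all agents compatible. Their other three theorems describe the set of such vectors.

Existence is easy when every buyer values at most one good. The market then separates into one market per good, and each is cleared by ranking valuations and reservation prices. We reduce every market to this case.

The reduction goes as follows. Remove one unit of capacity from a buyer, and let $\Delta$ be the resulting loss in total gains from trade. Pick a good and bring in a newcomer who wants one unit of that good only, and who values it at $\Delta$ less than the original buyer did. The newcomer cannot increase the gains from trade. He therefore earns nothing in equilibrium, which forces the price of his good to be high. Do this separately for each good and take the coordinatewise maximum of the price vectors obtained. At these prices the removed unit of capacity earns at most $\Delta$, and that is exactly what is needed to put it back.

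There are several established routes to existence in assignment markets. Shapley and Shubik (1972) and JMN use linear programming, and Milgrom (2009) treats a more general model by optimization methods. Kelso and Crawford (1982) use a discrete price adjustment process and then let its increment become small. Demange, Gale and Sotomayor (1986) use an auction built on Hall's theorem. The most elementary route known to us obtains prices as shortest-path distances, after showing that an optimal assignment leaves no negative cycle in an auxiliary graph. Li and Lin (2019) present it for one-to-one markets. The closest work to ours is the inductive characterization of one-to-one equilibria by Alaei, Jain and Malekian (2010). Subsections 4.1 and 5.1 say what we owe to this literature.

Our contribution is the proof; the theorems are those of JMN. The proof uses two familiar facts, each verified here in a few lines: equilibrium is the case of equality in an accounting inequality, and equilibrium prices are closed under maxima. These facts are needed anyway for the structural theorems. The routes above add a separate tool to obtain existence, such as duality with integrality, an auction, or a graph with its paths and cycles. We show that no such tool is needed. In particular, the inductive step modifies an assignment only by handing a single unit from one buyer to another.

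Section 2 describes the model and Section 3 its optimal assignments. Section 4 states the existence theorem and its link with linear programming. Section 5 treats the structure of the set of equilibria, and Section 6 concludes. Appendix 1 contains the whole proof of existence and can be read right after Subsection 4.1. Appendix 2 derives the other theorems. Theorems are numbered as in the December 2009 version of JMN.

## 2 Preliminaries and Related Models

There are finite sets $B$ of *buyers*, $G\neq\emptyset$ of *goods* and $S$ of *sellers*, with typical elements $i$, $j$ and $k$. Buyer $i$ values each unit of good $j$ at $v_{ij}\in\mathbb R_+$ and can buy at most $d_i\in\mathbb Z_+$ units in total. Seller $k$ holds $q_{jk}\in\mathbb Z_+$ units of good $j$, each with reservation price $r_{jk}\in\mathbb R_+$. Every good is in stock:
$$c_j:=\textstyle\sum_k q_{jk}\geq 1\quad\text{for all } j\in G. \tag{1}$$
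A *market* is a list $M=(B,G,S,V,d,R,Q)$ of such data. We write $x^+=\max\{x,0\}$.

JMN also require $d_i>0$, and $r_{jk}=0$ when $q_{jk}=0$. We need neither restriction. Their capacities count units and are implicitly integers, an assumption that cannot be dropped (see Section 6).

The model contains the game of Shapley and Shubik (1972), where all capacities are one and each seller holds the only unit of his own good. It also contains the single-seller market of Camiña (2006). It differs from the model of Sotomayor (2007), where a buyer and a seller exchange at most one unit.

## 3 Optimal Assignments

An *assignment* is an array $A=(A_{ijk})$ of non-negative integers, where $A_{ijk}$ counts the units of good $j$ that $i$ buys from $k$.

**Definition 1** An assignment $A$ is *feasible* if $\sum_{jk}A_{ijk}\leq d_i$ for every $i$, and $\sum_iA_{ijk}\leq q_{jk}$ for every $(j,k)$.

Let $F$ be the set of feasible assignments. The *total gain* at $A\in F$ is
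$$T(A)=\textstyle\sum_{ijk}(v_{ij}-r_{jk})A_{ijk}.$$

**Definition 2** A feasible assignment is *optimal* if it maximizes $T$ on $F$.

Since $F$ is finite and contains the zero assignment, the set $F^*$ of optimal assignments is non-empty. We write $T^*$, or $T^*(M)$, for the maximal total gain.

## 4 Competitive Equilibria

### 4.1 Definition and Existence

A *price vector* is an element $p\in\mathbb R^G_+$. The best per-unit gains available at $p$ to buyer $i$, and to seller $k$ on good $j$, are
$$\gamma_i(p)=\max_{j\in G}\,(v_{ij}-p_j)^+\qquad\text{and}\qquad \pi_{jk}(p)=(p_j-r_{jk})^+.$$

**Definition 3** A pair $(p,A)\in\mathbb R^G_+\times F$ is a *competitive equilibrium* if the following conditions hold.

(E.D) For every $i$: if $\gamma_i(p)>0$ then $\sum_{jk}A_{ijk}=d_i$; and if $A_{ijk}>0$ then $v_{ij}-p_j=\gamma_i(p)$.

(E.S) For every $(j,k)$: if $p_j>r_{jk}$ then $\sum_iA_{ijk}=q_{jk}$; and if $p_j<r_{jk}$ then $\sum_iA_{ijk}=0$.

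This is the definition of JMN with their demand and supply sets written out. In their notation, $\gamma_i(p)>0$ reads $\nabla_i^>(p)\neq\emptyset$, and $v_{ij}-p_j=\gamma_i(p)$ reads $j\in\nabla_i^\geq(p)$.

When $(p,A)$ is a competitive equilibrium, we call $p$ and $A$ *compatible* and $p$ an *equilibrium price vector*. Let $P^*$, or $P^*(M)$, be the set of equilibrium price vectors.

**Theorem 1** *Every market has a competitive equilibrium.*

**Proof** See Appendix 1.

The proof works with the total surplus that agents plan to obtain at $p$,
$$U(p)=U_M(p)=\textstyle\sum_i d_i\,\gamma_i(p)+\sum_{jk}q_{jk}\,\pi_{jk}(p).$$
Lemma 1 in Appendix 1 shows that $U(p)\geq T^*$, with equality exactly when $p\in P^*$. The next example illustrates the inductive step.

**Example 1** A seller holds one unit of each of two goods, with zero reservation prices. Three buyers of capacity one have valuations $(5,0)$, $(0,3)$ and $(6,5)$. The maximal total gain is $10$, and it is $8$ without the third buyer, so $\Delta=2$.

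Replace the third buyer by one with valuations $(6-\Delta,0)=(4,0)$. An equilibrium price vector of this market is $(4,0)$. Replace him instead by one with valuations $(0,5-\Delta)=(0,3)$. An equilibrium price vector is now $(0,3)$. Neither vector clears the original market, since $U(4,0)=13$ and $U(0,3)=14$. Their maximum does, since $U(4,3)=10$. ◊

Several ingredients have a history. Characterizing equilibrium prices through $U$ is standard; see Ausubel (2006) and Milgrom (2009). The base of our induction is Böhm-Bawerk's horse market, discussed by Shapley and Shubik (1972). The number $\Delta$ is a marginal contribution, which Demange (1982) and Leonard (1983) identified with a buyer's best equilibrium payoff in the one-to-one game.

Alaei, Jain and Malekian (2010) show that this best payoff is what the buyer would obtain at the highest equilibrium prices of the market without him, and they deduce existence by induction. Our step establishes a relation of the same kind. Their argument covers non-quasilinear utilities and rests on a Hall-type theorem about demand sets at extreme equilibria. Here the single-good newcomers take the place of that theorem. The plan of reducing to agents with a single option also recalls the proof of Hall's theorem by Rado (1967). The replacement step is the only part of the argument that we have not found in earlier work.

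### 4.2 The Dual Linear Program

Let $\tau_{ijk}=v_{ij}-r_{jk}$ if $q_{jk}>0$, and $\tau_{ijk}=0$ otherwise. Thus $T(A)=\sum_{ijk}\tau_{ijk}A_{ijk}$ on $F$. Let $D$ be the set of pairs $(\gamma,\pi)\in\mathbb R_+^B\times\mathbb R_+^{G\times S}$ with $\gamma_i+\pi_{jk}\geq\tau_{ijk}$ for all $(i,j,k)$. The *dual program* is to minimize
$$T^d(\gamma,\pi)=\textstyle\sum_id_i\gamma_i+\sum_{jk}q_{jk}\pi_{jk}$$
on $D$, and $D^*$ denotes its set of solutions. The non-negative entries $\pi_{jk}$ with $q_{jk}=0$ affect neither feasibility nor the objective, so one may normalize them to zero throughout, as JMN do.

The link between equilibria and this program now follows from existence.

**Theorem 2** *In every market the following statements hold.*

(2.1) *If $p\in P^*$, then the assignments compatible with $p$ are exactly the optimal ones.*

(2.2) *A price vector $p$ belongs to $P^*$ if and only if $(\gamma(p),\pi(p))\in D^*$.*

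(2.3) *If $(\gamma,\pi)\in D^*$, then $p_j=\min\{\pi_{jk}+r_{jk}\mid k\in S,\ q_{jk}>0\}$ defines a vector $p\in P^*$.*

**Proof** See Appendix 2.

Statement (2.3) is Corollary 2 of JMN.

## 5 Structure of the Set of Competitive Equilibria

### 5.1 Previous Results

The product and lattice properties go back to Shapley and Shubik (1972) for one-to-one markets, where Li and Lin (2019) also verify them without duality. Gul and Stacchetti (1999) establish them under gross substitutes, and Milgrom (2009) obtains the lattice of prices in a model containing the present one. Lemmata 1 and 2 in Appendix 1 are the usual elementary arguments for these properties, written for our markets. What matters for us is that neither presupposes existence. The restricted price vectors below were introduced by JMN.

### 5.2 Product Structure and Equilibrium Utilities

By Lemma 1, the set of competitive equilibria is $P^*\times F^*$. The proof of that lemma also shows that, at an equilibrium $(p,A)$, the utilities of buyer $i$ and seller $k$ are
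$$u_i(p):=\textstyle\sum_{jk}(v_{ij}-p_j)A_{ijk}=d_i\gamma_i(p), \tag{2}$$
$$w_k(p):=\textstyle\sum_{ij}(p_j-r_{jk})A_{ijk}=\sum_jq_{jk}\pi_{jk}(p). \tag{3}$$
In particular, they do not depend on the choice of $A\in F^*$.

### 5.3 Restricted Equilibrium Price Vectors

By Theorem 1 and Lemma 2, $P^*$ has a largest element $p^S$. Let $G^>$ be the set of goods traded in at least one optimal assignment. The set of *restricted* equilibrium price vectors is
$$P^{**}=\{p\in P^*\mid p_j=p^S_j\text{ for all }j\notin G^>\}.$$

**Theorem 3** *In every market, $P^*$ and $P^{**}$ are complete lattices under $\geq$. Their join and meet are the coordinatewise maximum and minimum.*

**Proof** See Appendix 2.

For $p,p'\in P^*$, write $p\succeq_up'$ if $u_i(p)\geq u_i(p')$ for every buyer $i$.

**Theorem 4** *In every market, two vectors $p,p'\in P^{**}$ satisfy $p\succeq_up'$ if and only if $p\leq p'$. Hence $(P^{**},\succeq_u)$ is a complete lattice, whose join is the coordinatewise minimum and whose meet is the coordinatewise maximum. Moreover, if $p,p'\in P^*$ and $p\succeq_up'$, then $w_k(p)\leq w_k(p')$ for every seller $k$.*

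**Proof** See Appendix 2.

This statement includes Propositions 7 and 8 of JMN.

## 6 Concluding Remarks

First, the proof of Theorem 1 builds prices from the data by finitely many additions, subtractions and comparisons. If valuations and reservation prices are integers, it therefore produces an integer equilibrium price vector.

Second, the theorem needs integer capacities. Take one buyer with capacity $1/2$ and valuation $1$, and one seller holding one unit with reservation price $0$. Only the zero assignment is feasible. Then (E.D) requires $p\geq1$, while (E.S) requires $p=0$.

Finally, the gain is in the proof and not in computation. The induction branches once for each good, so linear programming remains the better way to calculate equilibria.

## Appendix 1: Proof of Existence

**Lemma 1** *In every market, $U(p)\geq T^*$ for all price vectors $p$, with equality if and only if $p\in P^*$. Moreover, $(p,A)$ is a competitive equilibrium if and only if $p\in P^*$ and $A\in F^*$.*

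**Proof of Lemma 1** For every $A\in F$,
$$T(A)=\sum_i\Big[\sum_{jk}(v_{ij}-p_j)A_{ijk}\Big]+\sum_{jk}\Big[(p_j-r_{jk})\sum_iA_{ijk}\Big].$$
The bracket of $i$ is at most $d_i\gamma_i(p)$, with equality exactly when (E.D) holds for $i$. The bracket of $(j,k)$ is at most $q_{jk}\pi_{jk}(p)$, with equality exactly when (E.S) holds for $(j,k)$. Hence $T(A)\leq T^*\leq U(p)$, and $(p,A)$ is a competitive equilibrium if and only if $T(A)=T^*=U(p)$. Since $F^*\neq\emptyset$, both statements follow. □

**Lemma 2** *In every market, the coordinatewise supremum and infimum of any non-empty subset of $P^*$ belong to $P^*$.*

**Proof of Lemma 2** Fix $A\in F^*$. By Lemma 1, $P^*$ consists of the vectors $p\geq0$ compatible with $A$. By Definition 3, these are the vectors $p\geq 0$ such that

- $p_j\geq v_{ij}$ for all $j$, whenever $i$ buys fewer than $d_i$ units;
- $p_j\leq r_{jk}$, whenever $k$ sells fewer than $q_{jk}$ units of $j$;
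- $r_{jk}\leq p_j\leq v_{ij}$ and $p_j\leq p_l+v_{ij}-v_{il}$ for all $l\in G$, whenever $A_{ijk}>0$.

By (1), each good has a unit, sold or unsold, so its price is bounded above. Each condition has the form $p_j\geq a$, $p_j\leq a$ or $p_j\leq p_l+a$ for a constant $a$. Inequalities of these forms are preserved by coordinatewise suprema and infima. □

**Theorem 1** *Every market has a competitive equilibrium.*

**Proof** Call buyer $i$ *specialized* if $v_{ij}>0$ for at most one good $j$. We use induction on $\kappa(M)$, the total capacity of the buyers who are not specialized.

*Case 1: $\kappa(M)=0$.* For each good $j$, let every seller $k$ submit $q_{jk}$ bids equal to $r_{jk}$, and let every buyer $i$ with $v_{ij}>0$ submit $d_i$ bids equal to $v_{ij}$. Declare the $c_j$ highest bids winning, with ties broken arbitrarily, and let $p_j$ be the lowest winning bid. Sellers submit $c_j$ bids in all, so their losing bids are as numerous as the buyers' winning bids. Pair these off, and let each pair trade one unit of $j$.

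No buyer bids for two goods, so the resulting assignment is feasible. Bids above $p_j$ win and bids below $p_j$ lose. This gives (E.S). It also gives (E.D) for a buyer who bids for $j$, because for him $\gamma_i(p)=(v_{ij}-p_j)^+$. A buyer who submits no bid has $d_i=0$ or $\gamma_i(p)=0$, so (E.D) holds for him too.

*Case 2: $\kappa(M)>0$.* Choose a non-specialized buyer $b$ with $d_b\geq1$. Let $M'$ be $M$ with $d_b$ lowered by one, and put
$$\Delta=T^*(M)-T^*(M')\geq0.$$
For each good $j$, let $M_j$ be $M'$ together with a newcomer of capacity one, who values $j$ at $(v_{bj}-\Delta)^+$ and all other goods at zero.

CLAIM: $T^*(M_j)\leq T^*(M')$.

PROOF OF CLAIM: Take an optimal assignment of $M_j$. If the newcomer receives no unit that he values positively, delete him and his purchase, if any. This gives a feasible assignment of $M'$ with no smaller gain. Otherwise he receives a unit of $j$ that he values at $v_{bj}-\Delta$. Handing it to $b$ gives a feasible assignment of $M$ with gain $T^*(M_j)+\Delta$. Thus $T^*(M_j)\leq T^*(M)-\Delta=T^*(M')$. ◊

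The newcomer is specialized, so $\kappa(M_j)=\kappa(M)-1$. By induction there is a vector $p^j\in P^*(M_j)$. Lemma 1 and the Claim give
$$T^*(M')\leq U_{M'}(p^j)\leq U_{M'}(p^j)+(v_{bj}-\Delta-p^j_j)^+=U_{M_j}(p^j)=T^*(M_j)\leq T^*(M').$$
Equality therefore holds throughout. Hence $p^j\in P^*(M')$, by Lemma 1, and $v_{bj}-p^j_j\leq\Delta$.

Let $p$ be the coordinatewise maximum of the vectors $p^j$, $j\in G$. By Lemma 2, $p\in P^*(M')$. Also $v_{bj}-p_j\leq\Delta$ for every $j$, so $\gamma_b(p)\leq\Delta$. Consequently,
$$U_M(p)=U_{M'}(p)+\gamma_b(p)\leq T^*(M')+\Delta=T^*(M).$$
By Lemma 1, $p\in P^*(M)$. ■

## Appendix 2: Remaining Proofs

**Proof of Theorem 2** Statement (2.1) is contained in Lemma 1.

For $A\in F$ and $(\gamma,\pi)\in D$,
$$T(A)\leq\textstyle\sum_{ijk}(\gamma_i+\pi_{jk})A_{ijk}\leq T^d(\gamma,\pi),$$
so $T^d\geq T^*$ on $D$. For every price vector $p$ we have $\gamma_i(p)+\pi_{jk}(p)\geq(v_{ij}-r_{jk})^+\geq\tau_{ijk}$. Thus $(\gamma(p),\pi(p))$ lies in $D$, and its value is $U(p)$. By Theorem 1 and Lemma 1, this value equals $T^*$ for some $p$. The minimum of the dual program is therefore $T^*$, and (2.2) follows from Lemma 1.

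Let $(\gamma,\pi)$ and $p$ be as in (2.3). The vector $p$ is well defined by (1), and it is non-negative. By construction, $\pi_{jk}(p)\leq\pi_{jk}$ whenever $q_{jk}>0$. If $k$ attains the minimum defining $p_j$, then $v_{ij}-p_j=\tau_{ijk}-\pi_{jk}\leq\gamma_i$ for every $i$. Hence $\gamma_i(p)\leq\gamma_i$. It follows that $U(p)\leq T^d(\gamma,\pi)=T^*$, and $p\in P^*$ by Lemma 1. ■

**Proof of Theorem 3** By Theorem 1 and Lemma 2, $P^*$ is non-empty and contains the coordinatewise supremum and infimum of each of its non-empty subsets. The same holds for $P^{**}$, because it contains $p^S$ and both operations preserve the equalities $p_j=p^S_j$. In particular, each of the two sets has a largest and a smallest element, and each is a complete lattice. ■

**Proof of Theorem 4** Let $p,p'\in P^*$. If $p\leq p'$, then $\gamma_i(p)\geq\gamma_i(p')$ for all $i$, and (2) gives $p\succeq_up'$.

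Now assume $p\succeq_up'$, and let $j\in G^>$. Choose $A\in F^*$ and $(i,k)$ with $A_{ijk}>0$. Then $d_i>0$, so (2) gives $\gamma_i(p)\geq\gamma_i(p')$. By Lemma 1, $A$ is compatible with both vectors, and (E.D) yields
$$p_j=v_{ij}-\gamma_i(p)\leq v_{ij}-\gamma_i(p')=p'_j.$$
Only goods in $G^>$ contribute to the first sum in (3), so $w_k(p)\leq w_k(p')$ for every seller $k$.

If moreover $p,p'\in P^{**}$, the two vectors agree outside $G^>$, and so $p\leq p'$. Thus $\succeq_u$ is the reverse of $\geq$ on $P^{**}$, and the lattice statement follows from Theorem 3. ■
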